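# The Price of Debiasing: Samples, Bias and Variance in Evidence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife variational inference (Nowozin, 2018) reduces the bias of importance-weighted estimates of the log evidence. In exchange it may increase the variance, and it gives up the lower bound property. We determine the best possible terms of this exchange. Consider weights of unknown mean $\mu$, possibly unbounded, with $\mathbb E w^2\le V\mu^2$ and $\mathbb E\log^2(w/\mu)\le\Lambda^2$, where $V\ge2$ and $\Lambda\ge\max(1,\log V)$. For every $\varepsilon\le1/(100\Lambda)$ and $\sigma>0$, the least fixed number of samples that guarantees bias at most $\varepsilon$ and standard deviation at most $\sigma$ is, up to absolute constants,

$$\frac V{\sigma^2}+\sqrt V\log\frac1\varepsilon+\frac{V\log^2(1/\varepsilon)}{\log(1/\varepsilon)+\log_+\sigma}.$$

This number is attained by an explicit estimator, tuned to $V$, $\varepsilon$ and $\sigma$, whose expectation is a lower bound on the log evidence for every model with finite evidence and finite ELBO. Keeping a variational bound therefore costs only a constant factor. On this class, exponentially small bias is compatible with variance of the usual order. Using polynomially fewer than $V$ samples is also possible, but only at a superpolynomial cost in variance.

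## 1 Introduction

The evidence of a latent variable model is $p(x)=\int p(x,z)\,dz$. Given a proposal $q(z|x)$, it is the mean $\mu$ of the importance weight

$$w=\frac{p(x,z)}{q(z|x)},\qquad z\sim q(z|x).$$

Learning and model comparison require $\log\mu$, usually averaged over many data points. Averaging suppresses noise but leaves bias intact. This led Nowozin (2018) to accept extra variance in return for less bias, and to apply the higher-order jackknife to the importance-weighted autoencoder (IWAE) bound of Burda et al. (2015).

That work leaves three questions.

1. How much bias can be removed with $K$ samples?
2. How much variance must be paid for removing it?
3. Must the lower bound property be lost? Its loss is one of Nowozin's two proposed explanations for why the debiased objective trained worse models than IWAE.

We answer all three in the minimax sense, up to absolute constants, when the weights and their logarithms have bounded second moments. Section 3 states the result, and Sections 4 and 5 construct the estimator. Earlier work is discussed in Section 6.

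## 2 IWAE, the Jackknife, and the Debiasing Problem

Let $w_1,\dots,w_K$ be independent with law $P$ on $(0,\infty)$ and finite mean $\mu$. The IWAE estimate is $\log(K^{-1}\sum_iw_i)$. Under sufficient moment conditions its bias is asymptotically $-v/(2K)$ and its variance is asymptotically $v/K$, where $v=\mathbb Ew^2/\mu^2-1$. The jackknife of fixed order $m$ cancels $m$ terms of the bias expansion and leaves $O(K^{-(m+1)})$. The constant depends on higher moments, and the sign is not controlled.

We compare all estimators that have the same budget. A *$K$-sample estimator* is a measurable function $F$ of $K\ge1$ weights and independent auxiliary randomness. We call $F$ a *variational bound* if $F$ is integrable and $\mathbb EF\le\log\mu$ for every $P$ with $\mu<\infty$ and $\mathbb E|\log w|<\infty$.

Accuracy is measured on the class

$$\mathcal P(V,\Lambda)=\{P:\ \mathbb Ew^2\le V\mu^2,\ \ \mathbb E\log^2(w/\mu)\le\Lambda^2\}.$$

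The first condition says that the effective sample size is at least a fraction $1/V$ of the sample size. Nothing is assumed about the magnitude of $\mu$. Log-normal weights with $\mathbb V[\log w]=s^2\ge1$ belong to $\mathcal P(e^{s^2},2s^2)$.

Some condition on small weights is unavoidable. Let $w=1$ with probability $\alpha$, and let $w=a<1$ otherwise. The first condition holds for $\alpha=0$ and for $\alpha\ge1/V$. Now $\mathbb EF$ is a polynomial of degree at most $K$ in $\alpha$. If it stays bounded on $[1/V,1]$ as $a\to0$, then it stays bounded at $\alpha=0$, where the target $\log a$ diverges.

**Definition 1** (Cost of debiasing). *$K^*(V,\Lambda,\varepsilon,\sigma)$ is the least $K$ for which some $K$-sample estimator satisfies*

$$|\mathbb EF-\log\mu|\le\varepsilon,\qquad \mathbb V[F]\le\sigma^2\tag{1}$$

*for all $P\in\mathcal P(V,\Lambda)$. The number $K^*_{\rm bound}$ is defined in the same way, with $F$ also required to be a variational bound.*

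Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants, and $\log_+=\max(\log,0)$.

## 3 Analysis of the Cost of Debiasing

Write $L=\log(1/\varepsilon)$ and

$$\Psi(V,\varepsilon,\sigma)=\frac V{\sigma^2}+\sqrt V\,L+\frac{VL^2}{L+\log_+\sigma}.$$

**Theorem 1** (Samples, bias and variance). *Let $V\ge2$, $\Lambda\ge\max(1,\log V)$, $0<\varepsilon\le1/(100\Lambda)$ and $\sigma>0$. Then*

$$c\,\Psi(V,\varepsilon,\sigma)\ \le\ K^*\ \le\ K^*_{\rm bound}\ \le\ C\,\Psi(V,\varepsilon,\sigma).$$

*Proof.* The first inequality is Proposition 1 below, and the second is immediate. The third is proved in Section 5.1. □

The formula has three regimes.

| Permitted standard deviation | Order of the sample size |
|---|---|
| $\sigma\le1/\varepsilon$ | $V/\sigma^2+VL$ |
| $1/\varepsilon\le\sigma\le e^{\sqrt VL}$ | $VL^2/\log\sigma$ |
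| $\sigma\ge e^{\sqrt VL}$ | $\sqrt V\,L$ |

In the first regime the costs of small bias and small variance simply add. Once $K\ge CV\log(2\Lambda)$, a variational bound can have gap $e^{-cK/V}$ together with variance $CV/K$. In the second regime variance does buy samples, but only through its logarithm. In the third regime further variance buys nothing.

The converse needs only weights that take two values.

**Proposition 1** (Converse). *Let $V\ge2$ and $\varepsilon\le1/100$. If a $K$-sample estimator satisfies (1) for every $P$ supported on $\{1,V\}$, then $K\ge c\,\Psi(V,\varepsilon,\sigma)$.*

*Proof.* See Appendix A. □

These distributions satisfy $w\le V\mu$ and $|\log(w/\mu)|\le\log V$, so they belong to $\mathcal P(V,\Lambda)$. In particular, replacing the second moment condition by the much stronger condition $w\le V\mu$ would not change the order of $K^*$.

The proof also shows that every estimator has bias at least $e^{-6(K+1)}/3$ in absolute value for some $P$ on $\{1,2\}$. Hence the rate $O(K^{-K})$ suggested for the full-order jackknife (Nowozin, 2018, Section 5.3) cannot hold uniformly even on this family.

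We can now quantify how much averaging over a data set helps.

**Corollary 1** (Average log evidence). *Let $V,\Lambda,\varepsilon$ be as in Theorem 1. Apply one estimator independently to $N$ data points, each with weight law in $\mathcal P(V,\Lambda)$, and average the results. The least number of samples per data point that guarantees root mean square error $\varepsilon$ for the average log evidence is of order*

$$\frac V{N\varepsilon^2}+\sqrt V\,L+\frac{VL^2}{L+\log N}.$$

*Proof.* Taking all laws equal shows that (1) is necessary with $\sigma=\varepsilon\sqrt N$. Halving both tolerances makes it sufficient. Finally, $L+\log_+(\varepsilon\sqrt N)=\max(L,\tfrac12\log N)$. □

Choosing the latent points adaptively, as annealing and Markov chain methods do, does not evade the converse for black-box models.

**Corollary 2** (Adaptive algorithms). *Let $V\ge2$, $\varepsilon\le1/100$ and $M\ge4V^2/\varepsilon^2$. Let $z$ be uniform on $\{1,\dots,M\}$, with an unknown likelihood table taking values in $\{1,V\}$. Suppose a randomized algorithm reads at most $K$ entries adaptively, and has absolute bias at most $\varepsilon/2$ and standard deviation at most $\sigma$ on every table. Then $K\ge c\,\Psi(V,\varepsilon,\sigma+\varepsilon)$.*

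*Proof.* Fill the table independently from a law $P$ on $\{1,V\}$. Distinct queries return independent draws from $P$, so the algorithm becomes a $K$-sample estimator. The logarithm of the table mean is within $V/\sqrt M\le\varepsilon/2$ of $\log\mu$ in $L^2$. The estimator therefore has absolute bias at most $\varepsilon$ and standard deviation at most $\sigma+\varepsilon$. Apply Proposition 1. □

## 4 A Brief Review of Priority Sampling

A Taylor expansion of the logarithm needs an expansion point of the right magnitude. This is the main difficulty in attaining Theorem 1. When $K\ll V$, a typical sample may contain none of the weights that carry the mean, so a pilot run cannot supply such a point. We use a random threshold instead, whose distribution can be reweighted exactly.

Priority sampling (Duffield et al., 2007) assigns to a weight $w$ the *priority* $t=w/\xi$, where $\xi$ is independent and uniform on $(0,1)$. Its survival function is

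$$\varphi(T)=\Pr(t>T)=\mathbb E\min(1,w/T).$$

This function is continuous, and strictly decreasing wherever it is below one. It therefore has an inverse $T(u)$ for $0<u<1$, and $\varphi(t)$ is uniform whatever $P$ is.

Define the relative excess above the threshold by

$$\eta(u)=\frac1u\,\mathbb E\Big(\frac w{T(u)}-1\Big)_+\ \ge0.$$

Since $y=\min(1,y)+(y-1)_+$, we have $\mu/T(u)=u(1+\eta(u))$. Thus, for every $u\in(0,1)$,

$$\log\mu=\log u+\log T(u)+\log(1+\eta(u)).\tag{2}$$

If $\mathbb Ew^2\le V\mu^2$ and $u\ll1/V$, then $\eta(u)$ is small, and the last term has a rapidly converging series. We will average (2) against a polynomial density concentrated on such $u$. Polynomials in $u=\varphi(T)$ can be estimated without bias, because $\varphi(T)$ is an expectation.

## 5 Threshold Variational Bounds

The estimator has three integer parameters: a positive multiple $r$ of four, a kernel order $\ell\ge1$, and a block size $b\ge2\ell$. Put

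$$n=rb,\qquad J=r/2,\qquad D=e^r.$$

We draw three independent batches of $n$ weights, so $K=3rb$.

**First batch: thresholds.** Form the $n$ priorities. For $0\le j\le J$, let $T_j$ be the $(r-j)$-th largest of the first $n-j$. Then $U_j=\varphi(T_j)$ has the $\mathrm{Beta}(r-j,\,n-r+1)$ density, which we call $\beta_j$. Comparing normalizing constants gives

$$\gamma_j\beta_j(u)=\frac{\beta_0(u)}{(bu)^j},\qquad \gamma_j:=\prod_{i=1}^j\frac{n-i+1}{b(r-i)}\le2^j.\tag{3}$$

Changing the threshold therefore lets us divide by $u^j$ without knowing $u$.

**Second batch: reweighting.** For $u=\sin^2\theta$ let

$$s(u)=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2,\qquad S(u)=s(u)^{2r}.$$

Here $s$ is the Fejér kernel. The polynomial $S(u)=\sum_iS_iu^i$ has degree $2r(\ell-1)\le n$, and $0\le S\le1$ on $[0,1]$. Define

$$A=\int_0^1S\beta_0\,du,\qquad \nu(u)=\frac{S(u)\beta_0(u)}A,\qquad\kappa=\int_0^1\nu(u)\log u\,du.$$

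None of these depends on $P$. With $Y_k=\min(1,w_k/T)$ from the second batch, put

$$\hat S(T)=\sum_iS_i\,e_i(Y_1,\dots,Y_n)\Big/\binom ni,$$

where $e_i$ is the $i$-th elementary symmetric polynomial. Then $\mathbb E\hat S(T)=S(\varphi(T))$.

**Third batch: excesses.** Split this batch into $r$ blocks of size $b$, and put

$$X_i^\circ(T)=\sum_{w\in\text{block }i}(w/T-1)_+,\qquad X_i(T)=\min(X_i^\circ(T),D).$$

From $j$ blocks form

$$M_j(T)=\begin{cases}\min(X_1\cdots X_j,\,D),&j\text{ odd},\\ \min(X_1\cdots X_{j-1},\,D)\,X_j,&j\text{ even}.\end{cases}$$

Let $\bar M_j(T)$ be the average of this statistic over $\lfloor r/j\rfloor$ disjoint groups of $j$ blocks. Capping limits the damage done by a threshold that is far too low. Capping the products only at odd orders preserves the direction of the bound.

**Definition 2** (Threshold variational bound). *Let $w'$ be the first weight of the third batch. Define*

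$$\hat{\mathcal L}=\kappa+\log w'+\frac{\hat S(T_0)}A\log\frac{T_0}{w'}+\sum_{j=1}^J\frac{(-1)^{j-1}\gamma_j}j\,\frac{\hat S(T_j)}A\,\bar M_j(T_j).\tag{4}$$

Multiplying all weights by $a>0$ adds $\log a$ to $\hat{\mathcal L}$, so no reference scale is needed. For $\ell=1$ we have $\hat S=A=1$, and $w'$ cancels.

### 5.1 Analysis of $\hat{\mathcal L}$

**Proposition 2** (Validity). *For every admissible $r,\ell,b$, the estimator $\hat{\mathcal L}$ is a variational bound.*

*Proof.* The statistics $\hat S$ and $\bar M_j$ are bounded, and $\log T_0$ and $\log w'$ are integrable. Hence $\hat{\mathcal L}$ is integrable. Put $\eta_j(u)=\mathbb EM_j(T(u))/(bu)^j$. Independence of the batches, (2) and (3) give

$$\log\mu-\mathbb E\hat{\mathcal L}=\int_0^1\nu(u)\Delta(u)\,du,\qquad\Delta:=\log(1+\eta)-\sum_{j=1}^J\frac{(-1)^{j-1}}j\eta_j.\tag{5}$$

By construction $\eta_1\le\eta$ and $0\le\eta_j\le\eta_1^j$. For odd $j$ we also have $\eta_{j+1}=\eta_j\eta_1$. Since $J$ is even, the sum in (5) equals

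$$\int_0^1(1-t\eta_1)\sum_{j<J,\ j\text{ odd}}t^{j-1}\eta_j\ dt.$$

If $t\eta_1\ge1$, the integrand is nonpositive. Otherwise a geometric series bounds it by $\eta_1/(1+t\eta_1)$. The sum is therefore at most $\log(1+\eta_1)$. So $\Delta\ge0$, and $\nu\ge0$ finishes the proof. □

A wrong guess of $V$ can thus loosen the bound but cannot invalidate it. For accuracy, set

$$u_0=\frac1{10^4V},\qquad b_*=\lceil32/u_0\rceil,\qquad\ell_*=\big\lceil\sqrt{50/u_0}\,\big\rceil,$$

and consider two settings:

- **(I)** $\ell=1$ and $b=b_*$.
- **(II)** $\ell=\ell_*$ and $2\ell_*\le b\le b_*$.

In (I) the sample is large enough for $U_0$ to fall below $u_0$ by itself. In (II) the factor $S$ moves the mass there.

**Proposition 3** (Bias of $\hat{\mathcal L}$). *Let $V\ge2$, $\Lambda\ge\max(1,\log V)$ and $P\in\mathcal P(V,\Lambda)$. In both settings,*

$$0\le\log\mu-\mathbb E\hat{\mathcal L}\le C\Lambda e^{-r/2}.$$

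*Proof.* See Appendix B. □

**Proposition 4** (Variance of $\hat{\mathcal L}$). *Under the same assumptions, and for an absolute constant $C_0$,*

$$\mathbb V[\hat{\mathcal L}]^{1/2}\le\begin{cases}C_0\,(r^{-1/2}+\Lambda e^{-3r})&\text{in setting (I)},\\ \Lambda\exp(C_0\,rV/b)&\text{in setting (II)}.\end{cases}$$

*Proof.* See Appendix B. □

*Proof of the upper bound in Theorem 1.* Since $\Lambda\le e^L$, there is a multiple of four $r_0\asymp L$, with $r_0\ge L$, such that Proposition 3 gives a gap of at most $\varepsilon$ for all $r\ge r_0$. Fix a sufficiently large absolute constant $C_1\ge2$.

If $\log_+\sigma\le C_1L$, use setting (I) with a large enough $r\asymp L+\sigma^{-2}$. The variance is at most $C/r\le\sigma^2$, and $K\asymp V(L+\sigma^{-2})\le C\Psi$.

If $\log\sigma>C_1L$, use setting (II) with $r=r_0$ and

$$b=\max\big(2\ell_*,\ \lceil2C_0rV/\log\sigma\rceil\big).$$

Our choice of $C_1$ ensures $b\le b_*$. The standard deviation is at most $\Lambda\sqrt\sigma\le\sigma$. Finally, $K=3rb\le C(\sqrt VL+VL^2/\log\sigma)\le C\Psi$. □

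### 5.2 Computation of $\hat{\mathcal L}$

The constants $A$ and $\kappa$ are one-dimensional integrals that are computed once. At each of the $J+1$ thresholds, the block sums cost $O(K)$ operations. The usual recursion for elementary symmetric polynomials evaluates $\hat S$ in $O(Kr\ell)$ operations.

The total is $O(Kr)$ arithmetic operations in setting (I) and $O(Kr^2\ell)$ in setting (II). No enumeration of subsets is needed.

## 6 Related Work

The IWAE bias expansion was studied by Nowozin (2018) and Rainforth et al. (2018). The jackknife and the delta method (Teh et al., 2007) improve its polynomial order without retaining a bound. Struski et al. (2023) complement IWAE with upper bounds. Jiao & Han (2020) relate bias correction to approximation theory in the binomial model.

Random truncation gives exactly unbiased estimators, based either on multilevel differences (Luo et al., 2020; Shi & Cornish, 2021) or on Taylor series (Blanchet et al., 2015; Chopin et al., 2024). Their sample counts are unbounded, so they fall outside Definition 1.

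The Taylor estimators are the closest to setting (I), and we share their use of independent products to estimate powers of a mean. Given a suitable expansion point, stopping their series at a fixed order already gives geometrically small bias. That point depends on the unknown $\mu$, and Chopin et al. note that a pilot run cannot guarantee their condition for finite variance. Our estimator needs no such point, remains a bound, and also covers $K\ll V$.

Chatterjee & Diaconis (2018) and Block & Shetty (2026) study how many samples make a single importance sampling or partition function estimate accurate. Theorem 1 constrains bias and variance separately, as is needed when estimates are averaged. A square-root dependence on $V$ also occurs in quantum mean estimation (Hamoudi & Magniez, 2019).

Polynomial approximation is known to give logarithmic savings in sample size for entropy estimation (Jiao et al., 2015; Wu & Yang, 2016). Our converse follows that tradition. Lemma 3 is a variance counterpart of the Bernstein coefficient bounds of Vinayak et al. (2019). Truncating according to parity in order to keep an inequality is the idea behind Bonferroni's inequalities and Brun's sieve.

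## 7 Conclusion

Under second moment conditions on the weights and their logarithms, we have determined the worst-case sample cost of debiasing the log evidence, up to absolute constants. The cost of bias $\varepsilon\le1/(100\Lambda)$ is of order $V\log(1/\varepsilon)$ at unit variance. It falls to $\sqrt V\log(1/\varepsilon)$ as the permitted variance grows. A variational bound attains the whole trade-off.

Our constants are large, and we report no experiments. The guarantees concern the value of the objective. Its gradients, and hence its usefulness for training, need a separate analysis.

## Appendix A: Proof of the Converse

### Approximating the logarithm

**Lemma 1.** *Let $R>0$. If a polynomial of degree at most $d$ is within $\delta$ of $\log(1+y)$ on $[0,R]$, then*

$$d+1\ge\frac{\sqrt R}6\log\frac1{3\delta}.$$

*Proof.* Put $y=R\sin^2(\theta/2)$, and choose $\rho\in(0,1)$ with $4\rho/(1-\rho)^2=R$. Then $\log(1/\rho)=2\operatorname{arsinh}(R^{-1/2})\le2/\sqrt R$, and

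$$\log(1+y)=\log\frac{|1-\rho e^{i\theta}|^2}{(1-\rho)^2}=\text{const}-2\sum_{k\ge1}\frac{\rho^k}k\cos k\theta.$$

Let $N=d+1$. The function $\Phi(\theta)=\sum_{|k|<N}(1-|k|/N)e^{ik\theta}$ is nonnegative and has mean one. Integrate the approximation error against $\cos(2N\theta)\Phi(\theta)\,d\theta/2\pi$. The frequencies of this kernel lie between $N$ and $3N$ in absolute value, so the polynomial contributes nothing. Hence

$$\delta\ge\sum_{|k-2N|<N}\frac{\rho^k}k\Big(1-\frac{|k-2N|}N\Big)\ge\frac{\rho^{3N}}3\ge\frac13e^{-6N/\sqrt R}.\qquad\square$$

### Proof of Proposition 1

Let $w=V$ with probability $\alpha$, and let $w=1$ otherwise. Put $v=V-1\ge V/2$ and $H=L+\log_+\sigma$, and note that $L>4$. The function $f(\alpha)=\mathbb E_\alpha F$ is a polynomial of degree at most $K$. It is within $\varepsilon$ of $\log(1+v\alpha)$ on $[0,1]$.

Let $B_i$ indicate that $w_i=V$. The likelihood ratio of $\alpha'$ to $\alpha\in(0,1)$ is

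$$\prod_{i=1}^K\Big(1+(\alpha'-\alpha)\frac{B_i-\alpha}{\alpha(1-\alpha)}\Big).$$

Products of the variables $B_i-\alpha$ over distinct nonempty index sets are centered and orthogonal. Expanding and applying Cauchy–Schwarz gives

$$\frac{|f^{(j)}(\alpha)|}{j!}\le\sigma\binom Kj^{1/2}\big(\alpha(1-\alpha)\big)^{-j/2},\qquad j\ge1.\tag{6}$$

We bound $K$ below by each term of $\Psi$ in turn.

*First term.* Integrating (6) with $j=1$ gives

$$\tfrac12\le\log2-2\varepsilon\le f(1/v)-f(0)\le\pi\sigma\sqrt{K/v}.$$

Thus $K\ge cV/\sigma^2$.

*Second term.* Lemma 1 with $R=v$ gives $2K\ge K+1\ge\sqrt v\,L/12$.

*Third term.* Put $R=(48H/L)^2$. If $R>v$, then $vL^2/H\le48\sqrt v\,L$, and the previous bound suffices.

Otherwise set $\alpha_0=R/(2v)\le1/2$. By (6), the $j$-th term of the Taylor expansion of $f$ at $\alpha_0$ has absolute value at most $\sigma(2eK\alpha_0/j)^{j/2}$ on $[0,2\alpha_0]$. Let

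$$d=\lceil e^3KR/v+H\rceil.$$

For $j>d$ this bound is at most $\sigma e^{-j}$, so the terms beyond degree $d$ sum to at most $\varepsilon$. After the substitution $y=v\alpha$, the Taylor polynomial of degree $d$ is within $2\varepsilon$ of $\log(1+y)$ on $[0,R]$. Lemma 1 yields

$$e^3KR/v+H+2\ \ge\ d+1\ \ge\ \sqrt R\,L/12\ =\ 4H.$$

Therefore $K\ge2Hv/(e^3R)\ge cVL^2/H$. □

## Appendix B: Proofs for the Threshold Bound

We assume the hypotheses of Proposition 3 throughout. In both settings $b\ge2$ and $bu_0\le33$. Also, $\log b$ and $\log(1/u_0)$ are at most $C\Lambda$.

### Good and bad thresholds

Fix $u$, and put $y=w/T(u)$ and $m=\mathbb Ey=u(1+\eta)$. By Cauchy–Schwarz,

$$m^2\le\mathbb E\min(1,y)\ \mathbb E\max(y,y^2)\le u(m+Vm^2).$$

For $u\le u_0$ this gives $m\le u/(1-Vu)$, and hence

$$\eta(u)\le2Vu\le2\cdot10^{-4},\qquad\mathbb Ey^2\le4Vu^2.\tag{7}$$

For the same $u$, an uncapped block sum satisfies

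$$\mathbb E(X_i^\circ)^2\le b\,\mathbb Ey^2+(bu\eta)^2\le\frac{bu}{2400}\le\frac1{64}.\tag{8}$$

Now let $u\in(0,1)$ be arbitrary. By (2), $T(u)\le\mu/u$. If $T(u)<\mu$, then $t\ge w$ implies

$$1-u\le\Pr(w\le T(u))\le\frac{\Lambda^2}{\log^2(\mu/T(u))}.$$

Together with (2), these facts give

$$\max\Big\{\Big|\log\frac{T(u)}\mu\Big|,\ \log(1+\eta(u))\Big\}\le\log\frac1u+\frac\Lambda{\sqrt{1-u}}.\tag{9}$$

For $u>u_0$ the right side is at most $C\Lambda/\sqrt{1-u}$.

The variable $-\log U_j$ has the law of $\sum_{i=r-j}^{n-j}E_i/i$, where the $E_i$ are independent standard exponentials. For $j\le J$, its variance is at most $4/r$ and its mean is $\log b+O((j+1)/r)$. Thus

$$\|\log(bU_j)\|_2\le C(j+1)/\sqrt r.\tag{10}$$

**Lemma 2** (Bad thresholds are rare). *In setting (I), $\nu=\beta_0$ and*

$$\int_{u_0}^1\frac{\beta_j(u)}{1-u}\,du\le2e^{-7r}\qquad(0\le j\le J).$$

*In setting (II),*

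$$\int_{u_0}^1\frac{\nu(u)}{1-u}\,du\le2e^{-3r},\qquad\frac1A\le\exp(r+r\ell^2/b).$$

*Proof.* (I) The function $\beta_j(u)/(1-u)$ is $(n-j)/(n-r)\le2$ times the density of the $(r-j)$-th smallest of $n-j-1$ uniform variables. Let $B\sim\mathrm{Bin}(n-j-1,u_0)$. Since $n-j-1\ge n/2$, this order statistic exceeds $u_0$ with probability at most

$$\Pr(B<r)\le2^r\,\mathbb E2^{-B}\le2^re^{-nu_0/4}\le e^{-7r}.$$

(II) Clearly $s(u)\le1/(\ell^2u)$. Using $\cos2k\theta\ge1-2k^2\sin^2\theta$, we also have

$$s(u)=\frac1{\ell^2}\sum_{i,k=1}^\ell\cos\big(2(i-k)\theta\big)\ge1-\frac{\ell^2u}3.$$

So $S\ge(4/9)^r$ on $[0,\ell^{-2}]\subset[0,u_0]$. The density $\nu$ is proportional to $u^{r-1}(1-u)^{n-r}S(u)$. Therefore

$$\int_{u_0}^1\frac{\nu(u)}{1-u}\,du\le\frac{(1-u_0)^{n-r-1}\int_{u_0}^\infty u^{r-1}(\ell^2u)^{-2r}du}{(1-u_0)^{n-r}(4/9)^r\int_0^{\ell^{-2}}u^{r-1}du}\le2\Big(\frac9{4\ell^2u_0}\Big)^r\le2e^{-3r}.$$

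Finally, split the $n$ uniform variables that define $U_0$ into $r$ groups of size $b$. If each group contains a value below $\ell^{-2}$, then $U_0\le\ell^{-2}$. Hence

$$A\ge(4/9)^r\big(1-(1-\ell^{-2})^b\big)^r\ge(4/9)^r(1+\ell^2/b)^{-r},$$

which gives the last claim. □

### Bias of $\hat{\mathcal L}$

*Proof of Proposition 3.* We bound $\Delta$ in (5).

Let $u\le u_0$. We use (8) and the inequality $(a-D)_+\le a^2/D$. They give $\eta-\eta_1\le1/D$ and, for odd $j$,

$$\eta_1^j-\eta_j\le\frac1D\Big(\frac{\mathbb EX_1^2}{bu}\Big)^j\le\frac1D.$$

For even $j$ the bound $1/D$ follows on multiplying by $\eta_1\le1$. Consequently $0\le\eta^j-\eta_j\le2j/D$ for all $j$. The alternating series for the logarithm and (7) now give

$$\Delta(u)\le\eta^{J+1}+2J/D\le(r+1)e^{-r}.$$

Let $u>u_0$. We have $M_j\le D^2$, and $M_j=0$ unless each of its $j$ blocks contains a weight above $T(u)$. Each block does so with probability at most $bu$. Hence $\eta_j\le D^2$, and (9) gives

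$$\Delta(u)\le\frac{C\Lambda}{\sqrt{1-u}}+JD^2.$$

By (5) and Lemma 2, the gap is at most

$$(r+1)e^{-r}+2e^{-3r}(C\Lambda+Je^{2r})\le C\Lambda e^{-r/2}.\qquad\square$$

### Variance in setting (I)

Here $\hat{\mathcal L}=\kappa+\log T_0+\sum_j(-1)^{j-1}\gamma_j\bar M_j(T_j)/j$. We compare each term with a deterministic value at $T_*=T(1/b)$. Note that $1/b\le u_0$.

*The leading term.* The function $\varphi$ is Lipschitz in $\log T$. Where $u=\varphi(T)\le u_0$, (7) gives, almost everywhere,

$$-\frac{d\varphi}{d\log T}=\mathbb E[y;\,y<1]\ge\mathbb Ey-\mathbb Ey^2\ge u/2.$$

Hence

$$|\log(T(u)/T_*)|\le2|\log(bu)|\qquad(u\le u_0).\tag{11}$$

Use (10) and (11) on the event $\{U_0\le u_0\}$, and use (9) and Lemma 2 on its complement. This gives

$$\|\log(T_0/T_*)\|_2\le Cr^{-1/2}+C\Lambda e^{-3r}.\tag{12}$$

*The correction terms.* Put $m_j(T)=\mathbb EM_j(T)$ and $h(T)=\mathbb EX_1^\circ(T)$. Capping is monotone and reduces both values and increments. Telescoping the products therefore shows that, for $T<T'$,

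$$0\le M_j(T)-M_j(T')\le\prod_{i\le j}X_i^\circ(T)-\prod_{i\le j}X_i^\circ(T').$$

So $|m_j(T)-m_j(T')|\le|h(T)^j-h(T')^j|$.

For $T\ge T(u_0)$, (8) gives $h\le1/8$ and $|dh/d\log T|\le b\,\mathbb Ey^2\le1/8$. It also gives $\mathbb EM_j^2\le64^{-j}$. For such $T$ we obtain

$$|m_j(T)-m_j(T_*)|\le j\,8^{-j}|\log(T/T_*)|,\qquad\mathbb V[\bar M_j(T)]\le\frac{2j}r\,64^{-j}.$$

For every $T$, both $\bar M_j(T)$ and $m_j(T_*)$ lie in $[0,D^2]$. Condition on $T_j$, which is independent of the third batch, and apply (10), (11) and Lemma 2:

$$\|\bar M_j(T_j)-m_j(T_*)\|_2\le Cj^28^{-j}r^{-1/2}+\sqrt2\,D^2e^{-7r/2}.$$

Multiply by $\gamma_j/j\le2^j$ and sum over $j\le r/2$. The result is at most $Cr^{-1/2}+C\,2^{r/2}e^{-3r/2}\le Cr^{-1/2}$. Together with (12) and Minkowski's inequality, this proves Proposition 4 in setting (I). □

### Variance in setting (II)

**Lemma 3.** *If $S$ has degree $d\le n$ and $|S|\le1$ on $[0,1]$, then $\mathbb E\hat S(T)^2\le\exp(e^2d^2/n)$ whenever $u=\varphi(T)\in(0,1)$.*

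*Proof.* A symmetric multi-affine polynomial is determined by its values on the diagonal. Hence

$$\hat S=\sum_{j=0}^d\frac{S^{(j)}(u)}{j!}\,e_j(Y_1-u,\dots,Y_n-u)\Big/\binom nj.$$

The terms are orthogonal, and $\mathbb V[Y_k]\le u(1-u)$. Thus

$$\mathbb E\hat S^2\le\sum_{j=0}^d a_j^2\Big/\binom nj,\qquad a_j:=\frac{|S^{(j)}(u)|}{j!}\big(u(1-u)\big)^{j/2}.$$

Bernstein's classical growth inequality states that $|S(\zeta)|\le e^{dg}$ for complex $\zeta$, where $g\ge0$ is defined by $\cosh g=|\zeta|+|1-\zeta|$.

We have $|\zeta-u|^2\ge2u(|\zeta|-\operatorname{Re}\zeta)$. The same holds with $1-\zeta$ and $1-u$ in place of $\zeta$ and $u$. Therefore

$$\frac{g^2}2\le\cosh g-1\le\frac{|\zeta-u|^2}{2u(1-u)}.$$

For $1\le j\le d$, Cauchy's estimate on the circle of radius $(j/d)\sqrt{u(1-u)}$ about $u$ gives $a_j\le(ed/j)^j$. Since $\binom nj\ge(n/j)^j$,

$$\mathbb E\hat S^2\le1+\sum_{j\ge1}\Big(\frac{e^2d^2}{nj}\Big)^j\le\exp(e^2d^2/n).\qquad\square$$

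In our case $d\le2r\ell$ and $n=rb$. Conditionally on the first and third batches, each $\hat S(T_j)$ therefore has $L^2$ norm at most $\exp(15r\ell^2/b)$.

By (10), $\|\log U_0\|_2\le C\Lambda$. Since $S\le1$, this gives $|\kappa|\le C\Lambda/A$. Also $\mathbb E(1-U_0)^{-1}=n/(n-r)\le2$, so (9) gives $\|\log(T_0/w')\|_2\le C\Lambda$.

Finally, $\gamma_j\bar M_j\le2^jD^2$ and $\sum_{j\le J}2^jD^2\le2e^{3r}$. Minkowski's inequality applied to (4), followed by Lemma 2, yields

$$\|\hat{\mathcal L}-\log\mu\|_2\le\frac{C\Lambda}A\exp\Big(3r+\frac{15r\ell^2}b\Big)\le C\Lambda\exp\Big(4r+\frac{16r\ell^2}b\Big).$$

Both $\ell^2$ and $b$ are at most $CV$, so the right side is at most $\Lambda\exp(C_0rV/b)$. This proves Proposition 4 in setting (II). □
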